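# Sharp exceptional sets for the normal cone characterization of free disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed set in a Banach space and a closed convex cone of dimension $m$, we compare the points where disposal fails with the points where Clarke's normal cone has the wrong sign. For $0\le s\le m$, the $(s+1)$-dimensional Hausdorff measure of the first set is at most an explicit multiple of the $s$-dimensional measure of the second. Consequently, if the set is the closure of its interior, $m$ is finite and the cone has codimension at least two, the sign condition may be omitted on any set of locally finite $m$-dimensional measure. An example in $\mathbb R^n$ shows that "locally finite" cannot be replaced by "$\sigma$-finite", and that the restriction $s\le m$ is needed.

*Keywords:* Normal cone; Free disposal; Monotonicity; Hausdorff measure; Exceptional sets

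## 1. Introduction

In this paper we determine how much of the boundary of a set can be ignored when the property $V-L\subseteq V$ is tested by normal vectors. Here $V$ is a closed set and $L$ is a closed convex cone. For a production set, the property says that the bundles in $L$ can be discarded at no cost. The cone may be the positive orthant, a face of it when only some goods are disposable, or the positive cone of a function space.

Jofré and Rivera Cayupi (2006, Theorem 3.1) proved that a closed epilipschitzian set $V\subseteq\mathbb R^n$ has this property if and only if $N_c(V,v)\subseteq -L^\circ$ at every boundary point. For arbitrary closed sets in $\mathbb R^n$, the equivalence follows from the invariance theorems of Bony (1969) and Brezis (1970); see Clarke et al. (1998, Chapter 4). The closest later work is Jofré and Jourani (2015), which characterizes free disposal in Banach spaces with no interiority assumption on the set or the cone. In these characterizations the normal condition is imposed at all boundary points.

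Our main result, Theorem 3.1, allows the condition to fail on a set $E$. For closed $V$ in any Banach space, $\ell\in L\setminus\{0\}$ and real $0\le s\le\dim L$, it gives
$$
\mathcal H^{s+1}\big(\{v\in V:\ v-\ell\notin V\}\big)\le 2^{s+1}\|\ell\|\,\mathcal H^s(E).
$$
It also shows that all of $L$ can be discarded at every point of $V\setminus E$ if $\mathcal H^s(E)=0$ for some $s\le \dim L-1$. The case $E=\emptyset$ is the known characterization.

For sets that are the closure of their interior in $\mathbb R^n$, one might expect every $\mathcal H^{n-1}$-null part of the boundary to be negligible, as it is for epilipschitzian sets. Corollary 3.1 and Theorem 3.2 show that this is true exactly when $\dim L\ge n-1$. For a smaller nonzero cone the critical dimension is $\dim L$. In that dimension, sets of locally finite measure are negligible, while sets of $\sigma$-finite measure need not be. The counterexample can be the hypograph of a function with any prescribed modulus of continuity weaker than the Lipschitz one.[^1]

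The proof uses an iteration of the kind in Graves (1950), and the treatment of invariance by maximal points due to Brezis and Browder (1976). Tangency conditions that hold for almost every time appear in Frankowska et al. (1995). Our additional step is to keep the component of a path along the span of $L$ exactly on a chosen line, so that Fubini's theorem controls the sideways drift caused by $E$. The counterexample is a series in the manner of Takagi (1903), built on trees of segments.

[^1]: A different quantitative theory bounds the distance of a Lipschitz or Sobolev function to monotonicity by integrals of the negative part of its gradient; see Ferreira Pinto (2023, 2024). It does not address irregular boundaries or lower dimensional exceptional sets.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $V\subseteq X$ is nonempty and closed, and $d_V$ is the distance to $V$. The set $L\ne\{0\}$ is a closed convex cone. Its dimension $m\in\{1,2,\dots,\infty\}$ is that of its linear span, and $L^\circ=\{p\in X^*: p(\ell)\le0\ \ \forall \ell\in L\}$.

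We use the following facts from Clarke (1983, Sections 2.1 and 2.4). The derivative
$$
d_V^\circ(x;k)=\limsup_{y\to x,\ t\downarrow0}\frac{d_V(y+tk)-d_V(y)}{t}
$$
is sublinear in $k$ and upper semicontinuous in $x$. For $v\in V$, *Clarke's tangent cone* $T_c(V,v)=\{k:d_V^\circ(v;k)=0\}$ is closed and convex. A vector $k$ belongs to it if and only if $d_V(v'+tk)/t\to0$ as $v'\to v$ in $V$ and $t\downarrow0$. In particular, the cone is the same for equivalent norms. Its polar is *Clarke's normal cone* $N_c(V,v)$.

The set where the normal condition fails is
$$
E=\{v\in V: N_c(V,v)\not\subseteq -L^\circ\}=\{v\in V:-L\not\subseteq T_c(V,v)\}\subseteq \operatorname{bd}V .
$$
For $\ell\in L$ and an open set $U$, the set where disposal fails is
$$
D_\ell(U)=\{v\in V:\ [v,v-\ell]\subseteq U,\ v-\ell\notin V\}.
$$
It is relatively open in $V$. We write $D_\ell=D_\ell(X)$.

The Hausdorff measure $\mathcal H^s$ is defined by the sums $\sum_i(\operatorname{diam}A_i)^s$, with no normalizing factor, and $\mathcal H^0$ is counting measure. For $A\subseteq X$ and $\ell\neq0$,
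$$
\mathcal H^{s+1}(A+[0,\ell])\le2^{s+1}\|\ell\|\,\mathcal H^s(A).\tag{1}
$$
Indeed, suppose the right side is finite. Cover $A$ by sets of diameter at most $\delta_i\in(0,\delta]$ with $\sum\delta_i^s\le\mathcal H^s(A)+\delta$. For each $i$, cut $[0,\ell]$ into at most $1+\|\ell\|/\delta_i$ pieces of length at most $\delta_i$. The resulting cover of $A+[0,\ell]$ has sum at most $2^{s+1}(\delta+\|\ell\|)(\mathcal H^s(A)+\delta)$, and we let $\delta\to0$.

Finally we recall two standard results.

- *Ekeland's principle* (Ekeland, 1974). If $W\subseteq X$ is closed, $\varphi:W\to\mathbb R$ is continuous and bounded, and $x\in W$, there is $v\in W$ such that $\|v-x\|\le\varphi(x)-\varphi(v)$ and $\|v'-v\|>\varphi(v)-\varphi(v')$ for all $v'\in W\setminus\{v\}$.
- *The covering lemma* (Heinonen, 2001, Theorem 1.2). In a metric space, a family of balls with uniformly bounded radii has a disjoint subfamily whose fivefold enlargements cover the union of the family.

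## 3. Main result

**Theorem 3.1.** Let $V$ be a nonempty closed subset of a Banach space, $L$ a closed convex cone of dimension $m\ge1$, possibly infinite, and $U$ an open set. Let $\ell\in L\setminus\{0\}$ and let $s\ge0$ be a real number.

(i) If $s\le m$, then $\mathcal H^{s+1}(D_\ell(U))\le2^{s+1}\|\ell\|\,\mathcal H^s(E\cap U)$.

(ii) If $s\le m-1$ and $\mathcal H^s(E\cap U)=0$, then $D_\ell(U)\subseteq E$.

**Proof.** If $m=\infty$, intersect $L$ with the span of $\ell$ and finitely many other vectors of $L$, chosen so that the dimension is at least $s+1$. This can only reduce $E$. We may therefore assume that $m$ is finite.

Let $S$ be the span of $L$. Fix a continuous linear projection $P$ of $X$ onto $S$, and put $Qx=x-Px$.

In Steps 1–3, $k\ne0$ is a point of the relative interior of $-L$. Choose a basis $k_1,\dots,k_m$ of $S$ with $k_i\in-L$ and $k=k_1+\dots+k_m$. This is possible by taking the $k_i$ close to $k/m$. We identify $S$ with $\mathbb R^m$ through this basis. In these three steps we use an equivalent norm on $X$ that is the maximum norm on $S$ and satisfies $\|x\|=\|Px\|+\|Qx\|$. In particular $\|k\|=1$. Define
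$$
\theta(x)=\max_{1\le i\le m}d_V^\circ(x;k_i).
$$
This function is upper semicontinuous on $X$, nonnegative on $V$, and zero on $V\setminus E$.

*Step 1. Let $v\in V$ and $\theta(v)<\varepsilon\le1/(8m)$. For all small $t>0$ and every $w\in[t,2t]^m\subseteq S$, there is $v'\in V$ with*
$$
P(v'-v)=w,\qquad \|Q(v'-v)\|\le4m\varepsilon t.
$$

Choose $\rho>0$ such that $\theta<\varepsilon$ on $B(v,\rho)$, and let $t<\rho/6$. Suppose that $y\in V$, that $u\in S$ has nonnegative coordinates, and that $[y,y+u]\subseteq B(v,\rho)$. By sublinearity, the Lipschitz function $\tau\mapsto d_V(y+\tau u)$ has derivative at most $m\varepsilon\|u\|$ almost everywhere on $[0,1]$. Hence
$$
d_V(y+u)\le m\varepsilon\|u\|.\tag{2}
$$

Starting from $v_0=v$, we construct $v_j\in V$ such that $\|v_j-v\|\le4t(1-2^{-j})$ and
$$
e_j:=P(v_j-v)-(1-2^{-j})w\quad\text{satisfies}\quad\|e_j\|\le2^{-j-1}t .
$$
Given $v_j$, the vector $u_j=2^{-j-1}w-e_j$ has coordinates in $[0,\tfrac32\,2^{-j}t]$. By (2) there is $v_{j+1}=v_j+u_j+z_j\in V$ with
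$$
\|z_j\|\le2m\varepsilon\,2^{-j}t\le2^{-j-2}t .
$$
Then $e_{j+1}=Pz_j$ and $\|v_{j+1}-v_j\|\le2^{1-j}t$, so the induction continues. The sequence converges to a point $v'\in V$. We have $P(v'-v)=w$ and $Q(v'-v)=\sum_jQz_j$, which proves the claim.

*Step 2. For $x\in V$ and $r>0$, put*
$$
\Gamma(x,r)=\{z: P(z-x)\in[0,k],\ \|Q(z-x)\|\le r\},
$$
$$
A(x,r)=\{t\in[0,1]:Px+tk\in P(E\cap\Gamma(x,r))\}.
$$
*Suppose that $\theta<\varepsilon\le1/(8m)$ on $V\cap\Gamma(x,r)$ and that $4m\varepsilon|A(x,r)|<r$, where $|\cdot|$ is outer Lebesgue measure. Then $d_V(x+k)\le r$.*

Choose an open set $O\subseteq\mathbb R$ containing $A(x,r)$ and a number $\eta>0$ with $4m\varepsilon|O|+\eta\le r$. For $t\in[0,1]$ let
$$
\Lambda(t)=4m\varepsilon\,|O\cap[0,t]|+\eta t\le r .
$$
On the closed set $W=V\cap\Gamma(x,r)$ define $t(z)$ by $P(z-x)=t(z)k$, and put $\varphi(z)=-t(z)-\Lambda(t(z))$. Let $v$ be given by Ekeland's principle, starting from $x$, and write $t=t(v)$. The first inequality of the principle reads $\|Q(v-x)\|\le\Lambda(t)$. It is therefore enough to prove that $t=1$.

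Suppose $t<1$. For small $\tau>0$ we find $v'\in V$ such that
$$
P(v'-v)=\tau k,\qquad\|Q(v'-v)\|\le\Lambda(t+\tau)-\Lambda(t).\tag{3}
$$
If $t\in O$, take $\tau$ with $[t,t+\tau]\subseteq O\cap[0,1]$ and apply Step 1 with $\varepsilon$. If $t\notin O$, then $v\notin E$, so $\theta(v)=0$. In that case apply Step 1 with $\min\{\varepsilon,\eta/(4m)\}$ and $\tau\le1-t$.

By (3), $\|Q(v'-x)\|\le\Lambda(t+\tau)\le r$, so $v'\in W\setminus\{v\}$. Also by (3), $\|v'-v\|\le\varphi(v)-\varphi(v')$. This contradicts the choice of $v$.

*Step 3. Let $x\in V$, $I=[x,x+k]$ and $I_r=\{z:d_I(z)\le r\}$. If*
$$
I\cap E=\emptyset\qquad\text{and}\qquad\liminf_{r\downarrow0}r^{-m}\,\mathcal H^m(E\cap I_r)<\infty,\tag{4}
$$
*then $x+k\in V$.*

Choose $M>0$ such that $\mathcal H^m(E\cap I_{4r})\le Mr^m$ along a sequence $r\downarrow0$. Choose $\varepsilon\in(0,1/(8m)]$ with $4m\varepsilon M<1$. The set $\{v\in V:\theta(v)\ge\varepsilon\}$ is closed and contained in $E$, so it is at positive distance from the compact segment $I$. For small $r$ in our sequence, therefore, $\theta<\varepsilon$ on $V\cap I_{4r}$.

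For such $r$, small enough, Step 1 gives for every $w\in C=[r,2r]^m$ a point $x_w\in V$ with $P(x_w-x)=w$ and $\|Q(x_w-x)\|\le r/2$. Thus $\|x_w-x\|\le 5r/2$ and $\Gamma(x_w,r)\subseteq I_{4r}$.

Let $\lambda$ be Lebesgue measure on $S=\mathbb R^m$. The map $P$ does not increase diameters, and a subset of $S$ of diameter $\delta$ lies in a cube of side $\delta$. Hence $P(E\cap I_{4r})-Px$ is contained in a Borel set $G\subseteq S$ with $\lambda(G)\le Mr^m$. By Fubini's theorem,
$$
\int_C\big|\{t\in[0,1]:w+tk\in G\}\big|\,dw=\int_G\big|\{t\in[0,1]:z-tk\in C\}\big|\,dz\le r\lambda(G).
$$
Since $\lambda(C)=r^m$, some $w\in C$ satisfies $|A(x_w,r)|\le Mr$. Step 2 applies at $x_w$ and gives $d_V(x_w+k)\le r$. Hence $d_V(x+k)\le4r$, and we let $r\downarrow0$.

Condition (4) is unchanged by passing to an equivalent norm. From now on we use the original norm.

*Step 4. Proof of (i).* We may assume $\mathcal H^s(E\cap U)<\infty$. The restriction $\mu$ of $\mathcal H^m$ to $E\cap U$ is then a finite Borel measure, and it is zero if $s<m$.

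Suppose first that $\ell$ is in the relative interior of $L$, and put $k=-\ell$. Let $\pi$ be a continuous projection along $k$ onto a closed hyperplane $H$, and let $\nu$ be the image of $\mu$ under $\pi$. Define
$$
Z=\{\zeta\in H:\ r^{-m}\nu(B(\zeta,r))\to\infty\ \text{ as }r\downarrow0\}.
$$
If $s<m$, then $Z=\emptyset$. In all cases $\mathcal H^m(Z)=0$. To see this, fix $M,\delta>0$ and choose around each point of $Z$ a ball of radius $r<\delta$ and $\nu$-measure greater than $Mr^m$. The covering lemma gives a disjoint subfamily, which is countable because $\nu$ is finite. Its enlargements cover $Z$, and the sum of the $m$-th powers of their diameters is at most $10^m\nu(H)/M$. Let $\delta\to0$ and $M\to\infty$. By (1), it follows that $\mathcal H^{s+1}(Z+\mathbb Rk)=0$.

Let $x\in D_\ell(U)$. By Step 3, one of the two conditions in (4) fails. If the first fails, then $x\in(E\cap U)+[0,\ell]$. If the second fails, then $\pi x\in Z$, because for small $r$ we have $I_r\subseteq U$ and $\pi(I_r)\subseteq B(\pi x,2\|\pi\|r)$. Thus
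$$
D_\ell(U)\subseteq\big((E\cap U)+[0,\ell]\big)\cup(Z+\mathbb Rk),
$$
and (1) gives the inequality.

For general $\ell$, take nonzero $\ell_j\to\ell$ in the relative interior of $L$. Every point of $D_\ell(U)$ belongs to $D_{\ell_j}(U)$ for all large $j$. These sets are Borel, so Fatou's lemma completes the proof of (i).

*Step 5. Proof of (ii).* Here $\mathcal H^{m-1}(E\cap U)=\mathcal H^m(E\cap U)=0$. Let $x\in V\setminus E$ with $[x,x-\ell]\subseteq U$. If $k\in S$ and $[x,x+k]$ meets $E\cap U$, then $k$ belongs to
$$
\{t(z-x):\ z\in E\cap U\cap(x+S),\ t\ge1\}.
$$
This set is a locally Lipschitz image of the product of an $\mathcal H^{m-1}$-null set with a half line. By (1), applied in $X\times\mathbb R$, it is Lebesgue null in $S$.

We can therefore choose nonzero $k^{(j)}\to-\ell$ in the relative interior of $-L$ such that $[x,x+k^{(j)}]$ lies in $U$ and misses $E$. Step 3 gives $x+k^{(j)}\in V$. Since $V$ is closed, $x-\ell\in V$. □

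**Corollary 3.1.** Let $V$ and $L$ be as in Theorem 3.1, and let $n=\dim X\le\infty$. Suppose that a set $Z\subseteq X$ satisfies one of the following conditions:

(a) $V\setminus Z$ is dense in $V$, and $\mathcal H^s(Z)=0$ for some real $s\in[0,m-1]$;

(b) $V=\operatorname{cl}\operatorname{int}V$, $m$ is finite, $m\le n-2$, and every point of $X$ has a neighborhood in which $Z$ has finite $\mathcal H^m$ measure;

(c) $V=\operatorname{cl}\operatorname{int}V$, $n$ is finite, $m\ge n-1$, and $\mathcal H^{n-1}(Z)=0$.

Then $V-L\subseteq V$ if and only if $N_c(V,v)\subseteq-L^\circ$ for all $v\in\operatorname{bd}V\setminus Z$.

**Proof.** If $V-L\subseteq V$, then $d_V(v'-t\ell)=0$ for all $v'\in V$, $\ell\in L$ and $t>0$. Hence $E=\emptyset$.

Conversely, assume $E\subseteq Z$ and let $\ell\in L\setminus\{0\}$. In case (a), Theorem 3.1(ii) puts the relatively open set $D_\ell$ inside $Z$, so it is empty.

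In the other two cases, suppose $x\in D_\ell$. For every open $U\supseteq[x,x-\ell]$, the set $D_\ell(U)$ is a nonempty relatively open subset of $V$, so it contains a ball of $X$. In case (b), compactness of the segment lets us choose $U$ with $\mathcal H^m(E\cap U)<\infty$. A ball has infinite $\mathcal H^{m+1}$ measure, which contradicts Theorem 3.1(i) with $s=m$. In case (c), take $U=X$ and $s=n-1$ to obtain $\mathcal H^n(D_\ell)=0$, again a contradiction. □

For finite $m$, zero measure cannot be replaced by finite measure in (a) or (c). In (a), take for $V$ the unit ball of the span of $L$ and for $Z$ its relative boundary. In (c), take the unit ball of $X$ and its boundary. The next theorem shows that (b) is also sharp in $\mathbb R^n$.

**Theorem 3.2.** Let $L\subseteq\mathbb R^n$ be a closed convex cone of dimension $m$, with $1\le m\le n-2$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a set $V$, which in suitable orthonormal coordinates is the hypograph of a continuous function with modulus $\omega$, such that:

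(i) $E$ is covered by countably many sets of finite $\mathcal H^m$ measure;

(ii) $D_\ell$ has nonempty interior for some $\ell\in L$.

In particular, for each $s\in(m,n-1]$, the inequality in Theorem 3.1(i) is false with any constant.

**Proof.** Put $q=n-m$. Choose orthonormal coordinates $(y,z,t)\in\mathbb R^q\times\mathbb R^{m-1}\times\mathbb R$ in which the span of $L$ is $S=\{y=0\}$ and $e=(0,0,1)\in-L$. Choose $0<\sigma_j\le6^{-j}$, for $j\ge0$, such that
$$
2\cdot6^jr\le\omega(r)\qquad\text{for }0<r\le\sigma_j .
$$

Let $R_j=(\sigma_j/\sqrt q)\,\mathbb Z^q$ and $G_0=R_0$. Given $G_j$, obtain $G_{j+1}$ by adding, for each $p\in R_{j+1}$, a segment from $p$ to a nearest point $p'$ of $G_j$. Since $G_j\supseteq R_j$, we have $d_{G_j}\le\sigma_j$. Thus each $G_j$ is a locally finite union of compact segments and points, and is closed. Define
$$
f(y)=-\sum_{j\ge0}3^jd_{G_j}(y),\qquad V=\{(y,z,t):t\le f(y)\}.
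$$
The series converges uniformly. For $r=\|y-y'\|>0$,
$$
|f(y)-f(y')|\le\sum_{j\ge0}3^j\min\{r,\sigma_j\}\le\sum_{j\ge0}2^{-j-1}\omega(r)=\omega(r).
$$
For $\ell=-e$, the set $D_\ell$ contains the open set $\{f(y)-1<t<f(y)\}$. This proves (ii).

We claim that if $y\notin G_j$, there are points $y'\ne y$ arbitrarily close to $y$ with
$$
f(y')-f(y)\ge\tfrac12\,3^j\|y'-y\|.\tag{5}
$$
There are two cases.

- If $y\in G_{i+1}\setminus G_i$ for some $i\ge j$, then $y$ lies on one of the added segments $[p,p']$. Take $y'$ on that segment, slightly closer to $p'$.
- If $y$ belongs to no $G_i$, take $i\ge j$ large and let $y'$ be a nearest point of $G_i$.

In both cases $y'\in G_{i+1}$ and $d_{G_i}(y')=d_{G_i}(y)-\|y'-y\|$. The terms of index greater than $i$ vanish at $y'$, so they make a nonnegative contribution to $f(y')-f(y)$. Therefore
$$
f(y')-f(y)\ge\Big(3^i-\sum_{h<i}3^h\Big)\|y'-y\|\ge\tfrac12\,3^i\|y'-y\|,
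$$
which proves (5).

Now let $v=(y,z,f(y))$ with $y\notin\bigcup_jG_j$. Fix $j$ and put $c=3^j/4$. If $v_1=(y_1,z_1,t_1)\in V$ is close to $v$ and $\tau>0$ is small, the closed ball with center $y_1$ and radius $\tau/c$ misses $G_j$. Let $y_2$ maximize $f-c\|\cdot-y_1\|$ on this ball. By (5), $y_2$ cannot be an interior point of the ball. Hence $\|y_2-y_1\|=\tau/c$ and $f(y_2)\ge f(y_1)+\tau$. It follows that $(y_2,z_1,t_1+\tau)\in V$, so
$$
d_V(v_1+\tau e)\le4\cdot3^{-j}\,\tau .
$$
As $j$ is arbitrary, $e\in T_c(V,v)$. The vector $-e$ and all vectors $(0,z',0)$ also belong to $T_c(V,v)$, since translation by their positive multiples maps $V$ into itself. By convexity $S\subseteq T_c(V,v)$, and so $v\notin E$.

Thus $E$ lies in the union over $j$ of the sets $\{(y,z,f(y)):y\in G_j,\ z\in\mathbb R^{m-1}\}$. On $G_j$ the series for $f$ is a finite sum, so $f$ is Lipschitz there. Each of these sets is therefore a countable union of Lipschitz images of $[0,1]^m$. This proves (i).

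Finally, for $s\in(m,n-1]$ we have $\mathcal H^s(E)=0$ and $\mathcal H^{s+1}(D_\ell)>0$. □

**Remark 3.1.** The assumption on $\omega$ cannot be dropped. Suppose $V\subseteq\mathbb R^n$ is epilipschitzian. Locally it is the epigraph of a Lipschitz function $g$ (Rockafellar, 1979), and its normal cones are generated by $\partial g\times\{-1\}$. The generalized gradient $\partial g$ is the convex hull of the limits of gradients taken outside any given null set (Clarke, 1983, Theorem 2.5.1). Hence $\mathcal H^{n-1}(E)=0$ implies $E=\emptyset$, whatever the cone. This classical fact thus fails, for $m\le n-2$, under every weaker modulus of continuity.

**Remark 3.2.** The difficulty in Theorem 3.1 is that $E$ need not be closed. If it is closed, a segment that misses $E$ has a neighborhood that misses $E$. Then $D_\ell\subseteq E+[0,\ell]$, by Step 3 applied to the ray through $\ell$, and (1) gives the inequality for every $s$. In general the first condition in (4) is not sufficient. For $V=\{(t,t^2):t\ge0\}$, $x=0$ and $-L=\mathbb R_+\times\{0\}$, the ray $x-L$ misses $E$ but leaves $V$ immediately.

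**Remark 3.3.** Clarke's cone cannot be replaced by the Fréchet normal cone in Theorem 3.1. Let $V\subseteq\mathbb R^2$ be the hypograph of
$$
f(y)=-\sum_{j\ge0}3^j\operatorname{dist}(y,6^{-j}\mathbb Z),
$$
and let $L$ be the vertical axis. If $y\notin\bigcup_j6^{-j}\mathbb Z$, the second case in the proof of (5) shows that the upward vertical direction is a contingent direction at $(y,f(y))$. So is the downward one. All Fréchet normals are therefore horizontal outside a countable set of boundary points, while $D_\ell$ has interior points for $\ell=(0,-1)$.

## 4. Application to economics

We interpret the elements of $N_c(Y,y)$ as the marginal prices of a production set $Y$ at the plan $y$. If only the first $m$ goods can be discarded, the relevant cone is $\mathbb R^m_+\times\{0\}$. The next two propositions follow directly from Corollary 3.1.

**Proposition 4.1.** Let a nonempty production set $Y\subseteq\mathbb R^n$ be the closure of its interior, and let $1\le m\le n$. Let $E$ be the set of plans at which some marginal price vector is negative in one of its first $m$ coordinates. The following are equivalent:

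(i) the first $m$ goods are freely disposable, that is, $Y-(\mathbb R^m_+\times\{0\})\subseteq Y$;

(ii) $E$ is empty;

(iii) $E$ has locally finite $\mathcal H^m$ measure, when $m\le n-2$, or zero $\mathcal H^{n-1}$ measure, when $m\ge n-1$.

**Proposition 4.2.** Let $X$ be $\ell^p$ or $L^p[0,1]$, with $1\le p\le\infty$, and let $Y\subseteq X$ be nonempty and closed. Let $Z$ be a set of finite Hausdorff dimension such that $Y\setminus Z$ is dense in $Y$. Then $Y-X_+\subseteq Y$ if and only if every marginal price at every $y\in\operatorname{bd}Y\setminus Z$ is a positive functional.

**Remark 4.1.** With three or more goods, Proposition 4.1 says that if one good is not freely disposable, the plans at which it has a negative marginal price have infinite length within some bounded region. By Theorem 3.2 these plans may nevertheless lie on countably many rectifiable curves, even when the frontier is the graph of a Hölder function. Checking marginal prices almost everywhere on the frontier is then not enough. It is enough when at least $n-1$ goods are tested together.

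**Remark 4.2.** The same argument applies to preferences. Let the set $P(x)$ of bundles preferred to $x$ be nonempty and relatively open in $\mathbb R^n_+$. Its closure is then the closure of its interior. Corollary 3.1(c), with $L=-\mathbb R^n_+$, shows that the weak monotonicity condition $\operatorname{cl}P(x)+\mathbb R^n_+\subseteq\operatorname{cl}P(x)$ holds if and only if $N_c(\operatorname{cl}P(x),x')\subseteq-\mathbb R^n_+$ at $\mathcal H^{n-1}$-almost every boundary point $x'$ of $\operatorname{cl}P(x)$.

## References

Bony, J.-M., 1969. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Annales de l'Institut Fourier 19, 277–304.

Brezis, H., 1970. On a characterization of flow-invariant sets. Communications on Pure and Applied Mathematics 23, 261–263.

Brezis, H., Browder, F.E., 1976. A general principle on ordered sets in nonlinear functional analysis. Advances in Mathematics 21, 355–364.

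Clarke, F.H., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.

Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R., 1998. Nonsmooth Analysis and Control Theory. Springer, New York.

Ekeland, I., 1974. On the variational principle. Journal of Mathematical Analysis and Applications 47, 324–353.

Ferreira Pinto Jr., R., 2023. Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions. arXiv:2307.02193.

Ferreira Pinto Jr., R., 2024. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882.

Frankowska, H., Plaskacz, S., Rzeżuchowski, T., 1995. Measurable viability theorems and the Hamilton–Jacobi–Bellman equation. Journal of Differential Equations 116, 265–305.

Graves, L.M., 1950. Some mapping theorems. Duke Mathematical Journal 17, 111–114.

Heinonen, J., 2001. Lectures on Analysis on Metric Spaces. Springer, New York.

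Jofré, A., Jourani, A., 2015. Characterizations of the free disposal condition for nonconvex economies on infinite dimensional commodity spaces. SIAM Journal on Optimization 25, 699–712.

Jofré, A., Rivera Cayupi, J., 2006. An intrinsic characterization of free disposal hypothesis. Economics Letters 92, 423–427.

Rockafellar, R.T., 1979. Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Analysis 3, 145–154.

Takagi, T., 1903. A simple example of the continuous function without derivative. Proceedings of the Physico-Mathematical Society of Japan 1, 176–177.
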